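\documentclass[final,3p,times]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newproof{prf}{Proof}
\DeclareMathOperator{\fl}{fl}
\newcommand{\ec}[1]{\langle#1\rangle}
\begin{document}
\begin{frontmatter}
  \title{A short proof of the accuracy of complex Jacobi rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
  \begin{abstract}
    This note gives a short proof of Novakovi\'{c}'s theorem that the
    routine \texttt{xJAEV2} computes the Jacobi rotation of a $2\times2$
    Hermitian matrix to high relative accuracy.  As in that theorem, the
    operations are correctly rounded to nearest and no inexact underflow
    occurs.  Three elementary identities reduce the analysis to a count
    of roundings, and no computer evaluation is needed.  The count also
    lowers the relative error bounds, in units of the machine precision,
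    from about $6$ to $5$ on the diagonal, and from about $19$ to $12$ for
    the real and imaginary parts off it.
  \end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:1}
A $2\times2$ Hermitian matrix $A$ is brought to the diagonal form
$U^{\ast}AU$ by its complex Jacobi rotation $U$, where
\begin{equation}
  A=\begin{bmatrix}
  a_{11} & \overline{a_{21}}\\
  a_{21} & a_{22}
  \end{bmatrix},\quad
  U=\begin{bmatrix}
  \cos\varphi & -\mathrm{e}^{-\mathrm{i}\alpha}\sin\varphi\\
  \mathrm{e}^{\mathrm{i}\alpha}\sin\varphi & \cos\varphi
  \end{bmatrix},\quad
  \alpha=\arg a_{21},\quad
  \cot(2\varphi)=\frac{a_{11}-a_{22}}{2|a_{21}|},
  \label{e:1}
\end{equation}
with $|\varphi|\le\pi/4$, and with $\alpha=\varphi=0$ if $a_{21}=0$.
Novakovi\'{c}~\cite{Novakovic-24} introduced the routine \texttt{xJAEV2},
which returns a floating-point approximation $\widetilde{U}$ of $U$.  His
main result~\cite[Theorem~1]{Novakovic-24} assumes at least single
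precision, rounding to nearest, and no inexact underflow.  It states that
the computed $\cos\varphi$, $\cos\alpha\sin\varphi$, and
$\sin\alpha\sin\varphi$ equal the exact ones times factors $\delta_c$,
$\delta_{21}^{\Re}$, and $\delta_{21}^{\Im}$ that satisfy, in terms of the
machine precision $\varepsilon$,
\begin{equation}
  1-6.00000017\,\varepsilon<\delta_c<1+6\,\varepsilon,\qquad
  1-19\,\varepsilon<\delta_{21}^{\Re},\delta_{21}^{\Im}<1+19.0000095\,\varepsilon.
  \label{e:2}
\end{equation}
The proof tracks sixteen error terms and ends with an evaluation of the
resulting expressions by computer algebra, for three datatypes.  Here
\eqref{e:2} is derived by hand, for the same routine and under the same
hypotheses.  The constants come out smaller, as the experiments
in~\cite[Sect.~4]{Novakovic-24} suggested they could.

The routine descends from one in~\cite{Novakovic-23}, whose cosine has an
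error bound of about $14\varepsilon$ in the complex case.  Related
accuracy studies treat the real Jacobi method~\cite{Matejas-09} and
hyperbolic rotations~\cite{Hari-Novakovic-26}.  No result of these papers,
or of~\cite{Novakovic-24}, is used in the proof below.

The tools are classical.  The notation is Stewart's relative error
counter~\cite{Stewart-73} (see also~\cite[Ch.~3]{Higham-02}), and its
rules are those of Olver's relative precision~\cite{Olver-78}.  The bound
$(1-\varepsilon)^{-k}$ for $k$ roundings is discussed
in~\cite{Carson-et-al-26}.  Dividing a fraction through by its numerator,
so that an error is not counted twice, is a familiar device, applied to
Givens rotations in~\cite[Sect.~3]{Pereira-et-al-22}.  The fact that
$|\tan\varphi|\le1$ halves the error passed on to the cosine is already
used, in another form, in~\cite[Eq.~(10)]{Novakovic-24}.  What this note
adds is a choice of formulas for which the standard rules suffice.

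\section{Floating-point computation of complex Jacobi rotations}\label{s:2}
The arithmetic is binary and non-stop, underflows gradually, and rounds to
nearest with ties to even~\cite{IEEE-754-2019}.  Rounding is denoted by
$\fl$.  With $p$ stored bits of the significand, let
$\varepsilon=2^{-p-1}$, and let $\check{\mu}$ and
$\nu=(1-\varepsilon)2^{E}$ be the least positive and the greatest finite
floating-point numbers.  The formats binary32, binary64, and binary128
treated in~\cite{Novakovic-24} satisfy
\begin{equation}
  \varepsilon\le2^{-11},\qquad\varepsilon\nu\ge4,
  \label{e:3}
\end{equation}
and so do binary16 and the wider binary interchange formats.  The spacing
of the floating-point numbers at $\nu$ is then $\varepsilon2^E>4$, so
$\fl(\nu+1)=\nu$.

Listing~1 restates the part of~\cite[Listing~1]{Novakovic-24} that
produces $\widetilde{U}$.  The inputs $a_{11}$, $a_{22}$, $\Re a_{21}$, and
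$\Im a_{21}$ are finite floating-point numbers, and $e$ is the least
integer such that $2^e$ exceeds $\check{\mu}$ and their four magnitudes.
Computed quantities carry a tilde.  Each of
\begin{displaymath}
  \mathtt{cr\_hypot}(u,v)=\fl\bigl(\sqrt{u^2+v^2}\bigr),\qquad
  \mathtt{cr\_rsqrt}(u)=\fl\bigl(1/\sqrt{u}\bigr),\qquad
  \mathtt{fma}(u,v,w)=\fl(uv+w)
\end{displaymath}
rounds once.  As in C, \texttt{fmin} and \texttt{fmax} discard a NaN
argument.

\medskip
\noindent\begin{minipage}{\linewidth}
\centering
{\small Listing 1: the rotation computed by \texttt{xJAEV2}; $\tilde{x}$
approximates $\tan(2\varphi)$ and $\tilde{t}$ approximates $\tan\varphi$}

\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rl}
\hline
1 & $A'=\fl(2^{E-3-e}A)$;\\
2 & $\tilde{r}=\mathtt{cr\_hypot}(\Re a_{21}',\Im a_{21}')$;\quad
    $\tilde{a}=\fl(a_{11}'-a_{22}')$;\\
3 & $\cos\tilde{\alpha}=\mathtt{copysign}(\mathtt{fmin}(\fl(|\Re a_{21}'|/\tilde{r}),1),\Re a_{21}')$;\quad
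    $\sin\tilde{\alpha}=\fl(\Im a_{21}'/\mathtt{fmax}(\tilde{r},\check{\mu}))$;\\
4 & $\tilde{x}=\mathtt{copysign}(\mathtt{fmin}(\mathtt{fmax}(\fl(\fl(2\tilde{r})/|\tilde{a}|),0),\nu),\tilde{a})$;\\
5 & $\tilde{w}=\fl(1+\mathtt{cr\_hypot}(\tilde{x},1))$;\quad
    $\tilde{t}=\fl(\tilde{x}/\tilde{w})$;\\
6 & $\cos\tilde{\varphi}=\mathtt{cr\_rsqrt}(\mathtt{fma}(\tilde{t},\tilde{t},1))$;\quad
    $\sin\tilde{\varphi}=\fl(\tilde{t}\cos\tilde{\varphi})$;\\
7 & $\Re\tilde{u}_{21}=\fl(\cos\tilde{\alpha}\sin\tilde{\varphi})$;\quad
    $\Im\tilde{u}_{21}=\fl(\sin\tilde{\alpha}\sin\tilde{\varphi})$.\\
\hline
\end{tabular}
\end{minipage}
\medskip

The other elements of $\widetilde{U}$ are
$\tilde{u}_{11}=\tilde{u}_{22}=\cos\tilde{\varphi}$ and
$\tilde{u}_{12}=-\overline{\tilde{u}_{21}}$.  When $a_{11}=a_{22}$ and
$a_{21}\ne0$, both $\varphi=\pm\pi/4$ satisfy~\eqref{e:1}, and the one with
the sign of $\tilde{a}=\pm0$ is meant.

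\section{Rounding error analysis}\label{s:3}
Theorem~\ref{t:1} contains~\cite[Theorem~1]{Novakovic-24}.  Absence of
inexact underflow means that every result in Listing~1 that is subnormal or
zero is exact.  Let $\gamma_k=k\varepsilon/(1-k\varepsilon)$.

\begin{thm}\label{t:1}
  Let \texttt{xJAEV2} be run with rounding to nearest, in a format
  satisfying~\eqref{e:3}, and suppose that no inexact underflow occurs.
  Then $\cos\tilde{\varphi}=\delta_c\cos\varphi$,
  $\Re\tilde{u}_{21}=\delta_{21}^{\Re}\cos\alpha\sin\varphi$, and
  $\Im\tilde{u}_{21}=\delta_{21}^{\Im}\sin\alpha\sin\varphi$, where
  \begin{equation}
    |\delta_c-1|\le\gamma_{9/2}<5\,\varepsilon,\qquad
    |\delta_{21}^{\Re}-1|,\,|\delta_{21}^{\Im}-1|\le\gamma_{23/2}<12\,\varepsilon.
    \label{e:4}
  \end{equation}
  In particular, \eqref{e:2} holds.
\end{thm}
\begin{prf}
  For real $k\ge0$, write $\ec{k}$ for some number in
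  $[(1-\varepsilon)^k,(1-\varepsilon)^{-k}]$, possibly a different one at
  each occurrence.  Reading from left to right,
  \begin{equation}
    \ec{j}\ec{k}=\ec{j+k},\qquad
    \ec{k}^s=\ec{|s|k},\qquad
    \ec{j}u+\ec{k}v=\ec{\max\{j,k\}}(u+v)\quad\text{for }u,v\ge0.
    \label{e:5}
  \end{equation}
  The last rule holds because a weighted mean of two numbers lies between
  them.  A finite result $\fl(z)$ is by assumption exact or normal, so
  $|z-\fl(z)|\le\varepsilon|\fl(z)|$, and hence $\fl(z)=\ec{1}z$.

  \emph{Ranges.}  The scaling in line~1 is exact and does not change $U$,
  so let $A=A'$.  The four inputs are now at most $\nu/8$ in magnitude.
  Thus $\tilde{r},|\tilde{a}|\le\nu/4$, and $\tilde{r}$ is doubled exactly.
  If $a_{21}=0$, then $\tilde{x}=\pm0$ and $\widetilde{U}=I=U$, so let
  $a_{21}\ne0$.  The sign of $\tilde{a}$ is that of $\varphi$ and is merely
  passed on to $\tilde{x}$, $\tilde{t}$, and $\sin\tilde{\varphi}$, so take
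  it to be positive.  Since rounding is monotone and $\fl(\nu+1)=\nu$,
  lines~4 and~5 give $0<\tilde{x}\le\tilde{w}\le\nu$.  Hence $\tilde{t}$,
  like $t=\tan\varphi$, lies in $(0,1]$, and only the quotient in line~4
  can be infinite.

  \emph{The tangent.}  Let $g(z)=z+\sqrt{z^2+1}$ and
  $y=\cot(2\varphi)\ge0$, so that
  $g(y)=(\cos(2\varphi)+1)/\sin(2\varphi)=1/t$.  Line~5 has three
  roundings, and
  \begin{equation}
    \tilde{t}=\frac{\ec{3}\,\tilde{x}}{1+\sqrt{1+\tilde{x}^2}}
    =\frac{\ec{3}}{g(1/\tilde{x})}
    =\frac{\ec{6}}{g(y)}=\ec{6}\,t.
    \label{e:6}
  \end{equation}
  To check the third equality, suppose first that
  $2\tilde{r}\le\nu\tilde{a}$.  The roundings of $\tilde{r}$, $\tilde{a}$,
  and the quotient in line~4 then give $1/\tilde{x}=\ec{3}y$, and
  $g(\ec{3}y)=\ec{3}g(y)$ by~\eqref{e:5}.  Otherwise $\tilde{x}=\nu$ and
  $y=\ec{2}\tilde{a}/(2\tilde{r})<2/\nu$.  By~\eqref{e:3}, both
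  $1/\tilde{x}$ and $y$ then lie in $[0,\varepsilon/2]$, where
  $1\le g\le1+\varepsilon$, so that even $g(1/\tilde{x})=\ec{1}g(y)$.

  \emph{The elements.}  As $1-t\tilde{t}\ge0$, the last rule
  in~\eqref{e:5} yields
  \begin{equation}
    1+\tilde{t}^{\,2}=(1-t\tilde{t})+\tilde{t}\,(t+\tilde{t})
    =\ec{6}\bigl((1-t\tilde{t})+t\,(t+\tilde{t})\bigr)=\ec{6}(1+t^2).
    \label{e:7}
  \end{equation}
  In line~6 the rounding of \texttt{fma} stands under a square root and
  counts one half.  By~\eqref{e:7} and~\eqref{e:6}, respectively,
  \begin{equation}
    \begin{aligned}
      \cos\tilde{\varphi}&=\frac{\ec{3/2}}{\sqrt{1+\tilde{t}^{\,2}}}
      =\frac{\ec{9/2}}{\sqrt{1+t^2}}=\ec{9/2}\cos\varphi,\\
      \sin\tilde{\varphi}&=\frac{\ec{5/2}\,\tilde{t}}{\sqrt{1+\tilde{t}^{\,2}}}
      =\frac{\ec{5/2}}{\sqrt{\tilde{t}^{\,-2}+1}}
      =\frac{\ec{17/2}}{\sqrt{t^{-2}+1}}=\ec{17/2}\sin\varphi.
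    \end{aligned}
    \label{e:8}
  \end{equation}
  In line~3, \texttt{fmin} and \texttt{fmax} have no effect, because
  $\tilde{r}\ge\max\{|\Re a_{21}|,|\Im a_{21}|\}\ge\check{\mu}$.  Therefore
  $\cos\tilde{\alpha}=\ec{2}\cos\alpha$ and
  $\sin\tilde{\alpha}=\ec{2}\sin\alpha$, and line~7 makes each of
  $\delta_{21}^{\Re}$ and $\delta_{21}^{\Im}$ a factor
  $\ec{2+17/2+1}=\ec{23/2}$.

  Finally, for $k=9/2$ and $k=23/2$, Bernoulli's inequality
  $(1-\varepsilon)^k\ge1-k\varepsilon$ gives $|\ec{k}-1|\le\gamma_k$.
  By~\eqref{e:3}, $1-k\varepsilon>0.99$, and \eqref{e:4} follows.
  \qed
\end{prf}

If $a_{21}$ is real or imaginary, then $\tilde{r}$ and lines~3 and~7 are
exact.  The same count gives $\tilde{t}=\ec{5}t$, and the two bounds
in~\eqref{e:4} become $\gamma_4$ and $\gamma_{15/2}$.

\section{Comparison of the bounds}\label{s:4}
The routine is unchanged, so the numerical tests
in~\cite[Sect.~4]{Novakovic-24} still apply, and no new ones are reported.
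Table~\ref{tab:1} compares the two analyses stage by stage.  The savings
come from~\eqref{e:6} and the second line of~\eqref{e:8}.  In each, one
error affects the numerator and the denominator in the same direction,
whereas~\cite{Novakovic-24} bounds the two effects separately.  The new
constants are not claimed to be optimal.

\begin{table}[h!bt]
  \centering
  \caption{Relative error bounds in multiples of $\varepsilon$, to first
    order.}
  \label{tab:1}
  \smallskip
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{lcccc}
    \hline
    & $\tilde{t}$ & $\cos\tilde{\varphi}$ & $\sin\tilde{\varphi}$ &
    $\Re\tilde{u}_{21}$, $\Im\tilde{u}_{21}$\\
    \hline
    \cite[Eqs.~(9)--(12)]{Novakovic-24} & $9$ & $6$ & $16$ & $19$\\
    Section~\ref{s:3} & $6$ & $4.5$ & $8.5$ & $11.5$\\
    \hline
  \end{tabular}
\end{table}

The proofs also differ when the quotient in line~4 overflows.  There
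\cite{Novakovic-24} appeals to monotonicity of $\tilde{t}$ as a function of
$\tilde{x}$, which does not hold in general: $\tilde{x}=1/\varepsilon$ gives
$\tilde{w}=\tilde{x}$ and $\tilde{t}=1$, while $\tilde{x}=1/\varepsilon+2$
gives $\tilde{w}=\tilde{x}+2$ and $\tilde{t}=1-2\varepsilon$.  The theorem
is unaffected, since the estimate following~\eqref{e:6} covers this case
directly.

\end{document}
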